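# Entrywise Optimal Noisy Matrix Completion Using Robust Alternating Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy matrix completion asks for a rank-$k$, $\mu$-incoherent matrix $M\in\mathbb R^{m\times n}$, $m\le n$, given a random subset of the entries of $M+N$. Gunasekar, Acharya, Gaur and Ghosh showed that alternating least squares has root mean square error $O(\mu\kappa^2k^{1.5}N_{\max})$, where $\kappa$ is the condition number and $N_{\max}$ is the largest noise entry. They require small noise and at least of order $\kappa^6\mu^4k^7n\log n$ observations. We show that a robust form of alternating minimization, with a convex initialization, recovers *every entry* to within $O(\mu^2kN_{\max})$ from $O(\mu^2kn\log n)$ observations, for every condition number and every fixed noise matrix. Both bounds are optimal up to constants. More precisely, the error in an entry is bounded by three terms, measuring the noise in its row, in its column and in the whole matrix, and each term is necessary. With one more logarithm in the sample size, the method needs no semidefinite programming and also tolerates a fraction $c/(\mu^2k)$ of gross outliers.

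## 1 Introduction

Matrix completion is used to predict individual unobserved entries, such as one user's rating of one item. A standard method writes the estimate as $UV^\top$ and fits the two factors in turn, so that each step splits into small regression problems. Jain, Netrapalli and Sanghavi [15] analyzed this method for exact observations. Gunasekar et al. [9] extended the analysis to worst case bounded noise.

The theorem of [9] needs a sample size that is a high power of the rank and of the condition number, and noise that is small compared with the least singular value. It also controls only the average error. An average bound allows particular predictions to be wrong by a power of $n$ times the noise level.

In this work we determine *the optimal error of an individual prediction under worst case noise, and attain it at the optimal sample size*. The main tool is one alternating sweep, with a robust loss and a new clipping step, that turns any estimate accurate in spectral norm into one accurate in every entry. The algorithm is a modification of alternating least squares (ALS), and we make no claim about unmodified ALS.

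Section 1.1 fixes notation and Section 2 reviews earlier work. Section 3 gives the algorithm, the main theorem, a matching lower bound and a comparison with known results. The main proof is in Section 4, with its lemmata proved in the Appendix. Section 5 discusses what remains open.

### 1.1 Notations and Preliminaries

For a matrix $A$, the $i$th row is $A^{(i)}$ and the $j$th column is $A_j$, both viewed as column vectors. We write $\|A\|_2$, $\|A\|_F$, $\|A\|_{\max}$ and $\|A\|_{2,\infty}$ for the spectral norm, the Frobenius norm, the largest absolute entry and the largest row norm. The matrix $A^\Lambda$ agrees with $A$ on the index set $\Lambda$ and is zero elsewhere. If $U$ has orthonormal columns, possibly none, then $\Pi_U=UU^\top$. The map $\psi_\theta$ truncates each entry to $[-\theta,\theta]$. Finally, $x\lesssim y$ means $x\le Cy$ for an absolute constant $C$.

**Definition 1 (Incoherence).** A rank-$k$ matrix with SVD $M=U^*\Sigma^*V^{*\top}$ is $\mu$-incoherent if $\|U^*\|_{2,\infty}\le a$ and $\|V^*\|_{2,\infty}\le b$, where
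$$d=\mu^2k,\qquad a=\sqrt{d/m},\qquad b=\sqrt{d/n}.$$

Put $P^*=\Pi_{U^*}$ and $Q^*=\Pi_{V^*}$. If the columns of $A$ lie in the span of $U^*$, then
$$A^{(i)}=A^\top w\quad\text{with } w=P^*e_i,\ \|w\|_2\le a,\qquad\text{so that}\quad\|A^{(i)}\|_2\le a\|A\|_2. \tag{1}$$
The same holds with $V^*$ and $b$.

**Definition 2 (Robust loss).** For $\gamma>0$ and a vector $r$, let $\|r\|_{(\gamma)}=\min_s\{\|r-s\|_2+\gamma\|s\|_1\}$.

This is the square-root lasso [1] applied to outliers, a form of Huber's loss with estimated scale [14].

**Definition 3 (Clipping).** Let $A_0$ have at most $k$ columns, let $0<\beta\le1$, and let a nonempty closed convex set $K_i$ be given for each row. A pair $(A,\tau)$ is *feasible* if
$$\|A-A_0\|_2\le\tau\qquad\text{and}\qquad\operatorname{dist}(A^{(i)},K_i)\le\beta\tau\ \text{ for all }i.$$
The operation $\mathrm{Clip}(A_0,\beta,(K_i))$ finds a feasible pair whose $\tau$ is at most four times the least feasible value. It returns $(A,U)$, where $U$ consists of the left singular vectors of $A$ with singular value greater than $\tau$. Our sets $K_i$ will be subsets of the ellipsoid
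$$\mathcal E(A_0,\beta)=\{A_0^\top w:\|w\|_2\le\beta\}.$$

**Definition 4 (Dithering).** Let $\Phi\in\mathbb R^{n\times k}$, $\Psi\in\mathbb R^{k\times m}$, $G_1\in\mathbb R^{m\times k}$ and $G_2\in\mathbb R^{k\times n}$ have fresh independent standard Gaussian entries. Let $H$ be an orthonormal basis for the columns of $Z\Phi+\sigma G_1$. Then
$$\mathrm{Dither}(Z,\sigma)=H(\Psi H)^{-1}(\Psi Z+\sigma G_2).$$

This is a two-sided sketch in the style of [8], with added noise.

## 2 Related Work

For exact observations the sample complexity is settled. Candès and Tao [4] showed that order $dn\log n$ entries are necessary. Hariri [12] and Yan et al. [27] proved that nuclear norm minimization attains this order. Cai, Lu and You [2] came within a logarithmic factor using Riemannian methods, and Hariri [13] attained the optimal order with a nonconvex iteration.

For alternating minimization, Hardt [10] reduced the powers of $k$ and $\kappa$ in [9,15]. Hardt and Wootters [11] made the dependence on $\kappa$ logarithmic. Both papers allow deterministic noise under additional assumptions, and both need a sample size superlinear in $k$.

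Candès and Plan [3] and Keshavan et al. [18] bounded the Frobenius error of other methods under deterministic noise. Kelner et al. [16] obtained Frobenius error $k^{1.5+o(1)}\|N\|_F$ from $\widetilde O(nk^{2+o(1)})$ entries when $\mu=\widetilde O(1)$. With gross outliers, Cherapanamjeri et al. [7] tolerate a fraction $c/d$ using $\widetilde O(d^2n)$ entries; see also [26].

Most entrywise bounds, such as [6,24], assume independent zero-mean noise. The closest results for deterministic noise are the following two. Netrapalli et al. [22] obtain entrywise error of order $dN_{\max}$ in robust PCA, where all entries are observed and the noise is small. Kelner et al. [17] obtain entrywise stability in a more general semi-random sampling model, losing polynomial factors in $k$, $\mu$ and $\log n$ in both the sample size and the error.

We borrow several ideas. Tracking row and column norms along with the spectral norm follows [5,2]. Thresholded gradient steps appear in [22,7], and repairing a coarse estimate by regression appears in [16]. Perturbing an output so that randomness can be reused is due to Saks and Zhou [23]. Our stopping rule is Lepski's [19], and selecting a point close to a majority is due to Nemirovski and Yudin [20].

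## 3 Main Result

Throughout, $M$ has rank $k$ and is $\mu$-incoherent, with singular values $\sigma_1^*\ge\dots\ge\sigma_k^*$ and $\kappa=\sigma_1^*/\sigma_k^*$. We assume $m\le n$, with any aspect ratio. Each entry of
$$\widetilde M=M+N+S$$
is observed independently with probability $p$, and $\Omega$ is the observed set.

### 3.1 Noise Model

The matrices $N$ and $S$ are fixed before $\Omega$ is drawn, and may depend on $M$. The matrix $N$ is arbitrary, with $N_{\max}=\|N\|_{\max}$. The outlier matrix $S$ is $\alpha$-*sparse* if it has at most $\alpha n$ nonzero entries in each row and $\alpha m$ in each column. These entries may have any size. Define
$$\|N\|_\star=\max\left\{\|N\|_2,\ \|N\|_{2,\infty}/a,\ \|N^\top\|_{2,\infty}/b\right\}.$$
We treat two cases. Each has a noise level $\Delta$ and a working norm $\|\cdot\|_\bullet$.

- **Case A.** $S=0$, $\Delta=\|N\|_F$, and $\|\cdot\|_\bullet=\|\cdot\|_F$.
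- **Case B.** $S$ is $(c/d)$-sparse, $\Delta=\|N\|_\star$, and $\|\cdot\|_\bullet=\|\cdot\|_2$.

Here $c$ is a small absolute constant. In both cases $\Delta\le\sqrt{mn}\,N_{\max}$.

### 3.2 Algorithm

The algorithm receives $k$, $\mu$, $p$, any bound $\lambda_0\ge\|M\|_F$, and an accuracy $0<\epsilon<\lambda_0$. It is not given the noise level. Set
$$T=\lceil\log_2(\lambda_0/\epsilon)\rceil,\quad h=n+T,\quad L=\lceil30\log_2h\rceil,\quad q_0=C_1a^2,\quad q_1=C_1a^2\log h,$$
where $C_1$ is a large absolute constant.

A *batch* of rate $q$ contains each position independently with probability $q$. Independent batches whose rates sum to at most $p$ can be drawn from $\Omega$ (Appendix A). Ties are broken by a fixed rule, and SVDs and convex programs are taken to be solved exactly.

**Algorithm 1. Sweep$(Z)$**, using two batches $\Lambda_1,\Lambda_2$ of rate $q_1$.

1. Let $U_0$ hold the top $k$ left singular vectors of $Z$, and put $B_0=Z^\top U_0$.
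2. $(B_1,V)\leftarrow\mathrm{Clip}(B_0,b,(K_j))$, with $K_j=\mathcal E(B_0,b)$ for all $j$.
3. For each row $i$, compute
$$x_i\in\arg\min_x\Big\|\big(\widetilde M_{ij}-\langle x,V^{(j)}\rangle\big)_{j:(i,j)\in\Lambda_1}\Big\|_{(3b/\sqrt{q_1})}.$$
4. Let $\bar x_i$ be the projection of $x_i$ on $\mathcal E(ZV,a)$. Set $(A,U)\leftarrow\mathrm{Clip}(ZV,a,(\{\bar x_i\}))$.
5. For each column $j$, compute
$$y_j\in\arg\min_y\Big\|\big(\widetilde M_{ij}-\langle U^{(i)},y\rangle\big)_{i:(i,j)\in\Lambda_2}\Big\|_{(3a/\sqrt{q_1})}.$$
6. Let $\bar y_j$ be the projection of $y_j$ on $\mathcal E(Z^\top U,b)$. Set $(B,\cdot)\leftarrow\mathrm{Clip}(Z^\top U,b,(\{\bar y_j\}))$.
7. Return $UB^\top$.

The next routine, $\mathrm{Descend}(Z,\lambda)$, reduces an error of $2^L\lambda$ to $\lambda$. Each of its rounds has its own batches.

**Descent in Case A.** Let
$$\mathcal P=\{P:0\preceq P\preceq I_m,\ P_{ii}\le a^2\ \forall i\},\qquad\mathcal Q=\{Q:0\preceq Q\preceq I_n,\ Q_{jj}\le b^2\ \forall j\}.$$
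Define the norms
$$\|W\|_\circ=\min_{W'+W''=W}\Big(\max_{P\in\mathcal P}\|P^{1/2}W'\|_F+\max_{Q\in\mathcal Q}\|W''Q^{1/2}\|_F\Big),$$
$$\|W\|_{P,Q}=\|PW\|_F+\|WQ\|_F+\|W\|_\circ.$$
Starting from $X_0=Z$, perform $2L$ rounds. A round uses a batch $\Lambda$ of rate $q_0$ and computes
$$\begin{aligned}
&P\in\arg\min_{P\in\mathcal P}\|(I-P)X_s\|_F,\qquad Q\in\arg\min_{Q\in\mathcal Q}\|X_s(I-Q)\|_F,\\
&Y=X_s+q_0^{-1}(\widetilde M-X_s)^\Lambda,\\
&X_{s+1}\in\arg\min_X\ \|(I-P)X(I-Q)\|_F^2+2^{48}\|X-Y\|_{P,Q}^2.
\end{aligned}\tag{2}$$
Return the first of $X_0,\dots,X_{2L-1}$ that is within Frobenius distance $2\lambda/3$ of more than $L$ of them. If there is none, return $X_0$.

**Descent in Case B.** For $s=L,\dots,1$, use three batches of rate $q_1$ to compute
$$X\leftarrow\mathrm{Sweep}(Z),\qquad Z\leftarrow X+q_1^{-1}\big(\psi_\theta(\widetilde M-X)\big)^\Lambda,\qquad\theta=2\Gamma ab\,2^s\lambda. \tag{3}$$
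Here $\Gamma$ is the absolute constant of Theorem 5. Return the last $Z$.

**Algorithm 2. Robust alternating minimization.**

1. Draw the batches for *one* call of Descend, and two further batches of rate $q_1$. Set $Z=Z_0=0$.
2. For $t=1,\dots,T$, with $\lambda_t=2^{-t}\lambda_0$:
   - Compute $Z_t=\mathrm{Descend}(\mathrm{Dither}(Z_{t-1},h^7\lambda_t),\lambda_t)$, using the same batches for every $t$.
   - If $\|Z_t-Z_{t-1}\|_\bullet>3\lambda_t$, leave the loop. Otherwise set $Z=Z_t$.
3. Output $\widehat M=\mathrm{Sweep}(Z)$, computed on the two further batches.

Case A solves $O(T\log h)$ semidefinite programs of polynomial size. Case B performs $O(T\log h)$ sweeps, and all its iterates are sums of a sparse matrix and a matrix of rank at most $k$.

### 3.3 Result

**Theorem 1.** *There are absolute constants $C,c>0$ with the following property. Suppose that*
$$p\ge C\,\frac{\mu^2k\log h}{m}\ \text{ in Case A},\qquad p\ge C\,\frac{\mu^2k\log^2h}{m}\ \text{ in Case B}. \tag{4}$$
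*Then, with probability at least $1-n^{-3}$, the output of Algorithm 2 has rank at most $k$, satisfies $\|\widehat M-M\|_2\le C(\Delta+\epsilon)$, and satisfies for all $i,j$*
$$|\widehat M_{ij}-M_{ij}|\le C\left(\sqrt{\frac dn}\,\|N^{(i)}\|_2+\sqrt{\frac dm}\,\|N_j\|_2+\frac{d}{\sqrt{mn}}(\Delta+\epsilon)\right). \tag{5}$$
*In particular,*
$$\|\widehat M-M\|_{\max}\lesssim\mu^2kN_{\max}+\epsilon,\qquad\frac{\|\widehat M-M\|_F}{\sqrt{mn}}\lesssim\sqrt k\,N_{\max}+\epsilon. \tag{6}$$

We have $h\le2n$ whenever $\epsilon\ge2^{-n}\lambda_0$. In that range Case A uses $O(\mu^2kn\log n)$ entries in expectation. If the estimate need not have rank $k$, the factor $\sqrt k$ in (6) can also be removed.

**Corollary 1.** *In Case A, let $D=Z-\widehat M$, let $\tau$ be the least number with $\|D-\psi_{ab\tau}(D)\|_F\le\tau$, and put $\check M=\widehat M+\psi_{ab\tau}(D)$. With probability at least $1-n^{-3}$,*
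$$\|\check M-M\|_{\max}\lesssim\mu^2kN_{\max}+\epsilon,\qquad\frac{\|\check M-M\|_F}{\sqrt{mn}}\lesssim N_{\max}+\epsilon.$$

**Optimality in the Worst Case Noise Model.** The sample size in Case A is needed even when $N=0$ [4]. The obstruction is an unobserved row of a diagonal block, which also prevents accurate entrywise estimation. The outlier fraction in Case B has the optimal order, because outliers can erase a rank-one component supported on a block of size about $m/d\times n/d$.

The error bound is also optimal, even for well conditioned matrices, tiny noise and $p=1/2$.

**Theorem 2.** *Let $\mu^2\ge2$, $d\le m\le n$, $S=0$ and $\nu>0$. Fix any estimator and any one of the statements below. There are a rank-$k$, $\mu$-incoherent $M$, with $\kappa\le4$ and $\sigma_k^*$ as large as desired, and an $N$ with $N_{\max}=\nu$ and $N_{11}=0$, for which that statement holds with probability at least $(1-p)/2$.*

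1. *$N$ vanishes on the first row and column, and $|\widehat M_{11}-M_{11}|\ge\frac{d}{2\sqrt{mn}}\|N\|_F\ge\frac14\mu^2kN_{\max}$.*
2. *$N$ is supported on the first row, and $|\widehat M_{11}-M_{11}|\ge\sqrt{d/n}\,\|N^{(1)}\|_2$.*
3. *$N$ is supported on the first column, and $|\widehat M_{11}-M_{11}|\ge\sqrt{d/m}\,\|N_1\|_2$.*

The proof is in Appendix B.6.

### 3.4 Comparison with Similar Results

The result that we improve is the following, stated in its worst case form.

**Theorem 3 ([9]).** *Let $n/m$ be bounded, $S=0$ and $N_{\max}\le c'\sigma_k^*/(\kappa nk)$ for a small enough $c'$. If $p\ge C'\kappa^6\mu^4k^7\log n\log(\|M\|_F/\epsilon)/m$, then with high probability ALS with resampling returns $\widehat M$ with*
$$\|\widehat M-M\|_F/\sqrt{mn}\le\epsilon+40\mu\kappa^2k^{1.5}N_{\max}.$$

The table compares guarantees for square matrices. Errors are given in units of $N_{\max}$, and a dash means that the cited theorem states no such bound.

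| Result | Observations | Noise | Root mean square error | Entrywise error |
|---|---|---|---|---|
| ALS [9] | $\kappa^6\mu^4k^7n\log n\log\frac1\epsilon$ | small | $\mu\kappa^2k^{1.5}$ | – |
| OptSpace [18] | $\kappa^2dn\max(\log n,\kappa^4d)$ | small | $\kappa^2\sqrt k$ | – |
| [16], $\mu=\widetilde O(1)$ | $\widetilde O(nk^{2+o(1)})$ | any | $k^{1.5+o(1)}$ | – |
| [17] | $n\,\mathrm{poly}(d,\log n)$ | bounded | $\mathrm{poly}(d,\log n)$ | $\mathrm{poly}(d,\log n)$ |
| [12,13,27] | $dn\log n$ | none | – | – |
| Case A | $dn\log n$ | any | $\sqrt k$, or $1$ by Corollary 1 | $d$ |
| Case B | $dn\log^2n$ | any, with outliers | $\sqrt k$ | $d$ |

To our knowledge, Theorem 1 is the first entrywise guarantee under deterministic noise with a sample size linear in the rank. Case B also reduces the sample size of [7] from quadratic to linear in $d$, at the same outlier fraction.

The comparison concerns worst case noise. The papers [9,18] also give bounds in terms of $\|N^\Omega\|_2$. For independent zero-mean noise, those bounds and the bounds of [6] can be smaller than ours.

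## 4 Proof of Theorem 1

Section 4.1 shows that the loop of Algorithm 2 reaches the noise level in the norm $\|\cdot\|_\bullet$. Section 4.2 states the guarantee for one sweep and deduces the main result. That guarantee is proved in Section 4.3, without using Section 4.1.

Constants are chosen in the order $\Gamma,c,C_1,C_0,C$. The batch rates sum to $2Lq_0+2q_1$ in Case A and to $(3L+2)q_1$ in Case B, so (4) provides all the batches. Since $p\le1$, condition (4) also gives $b\le a\le1$ and makes $h$ larger than any prescribed absolute constant.

### 4.1 Initialization

**Lemma 1.** *Let $\lambda>0$.*

1. *If $Z$ is fixed and $\|Z-M\|_2\le2\lambda$, the laws of $\mathrm{Dither}(Z,h^7\lambda)$ and $\mathrm{Dither}(M,h^7\lambda)$ are within total variation distance $h^{-5}$.*
2. *With probability at least $1-h^{-5}$, $\|\mathrm{Dither}(M,h^7\lambda)-M\|_F\le2^L\lambda$.*

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Let $\lambda>0$ satisfy $\lambda\ge C_0\Delta$, and let $Z$ be fixed with $\|Z-M\|_F\le2^L\lambda$. Then $\|\mathrm{Descend}(Z,\lambda)-M\|_\bullet\le\lambda$ with probability at least $1-h^{-5}$.*

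The proofs are in Appendices B.1 to B.3. Lemma 2 requires an input that is independent of the batches. Lemma 1 says that dithering almost restores this independence.

**Theorem 4 (The initial point is accurate).** *With probability at least $1-3Th^{-5}$, the matrix $Z$ in Step 3 of Algorithm 2 satisfies $\|Z-M\|_\bullet\le4\max\{2C_0\Delta,\epsilon\}$.*

*Proof.* Let $t^*$ be the largest $t\le T$ with $\lambda_t\ge C_0\Delta$, or $0$ if there is none. Then $\lambda_{t^*}\le\max\{2C_0\Delta,\epsilon\}$. For now, let the loop run without its stopping test.

Define an ideal sequence by $Z_0^\circ=0$ and $Z_t^\circ=\mathrm{Descend}(D_t^\circ,\lambda_t)$, where $D_t^\circ=\mathrm{Dither}(M,h^7\lambda_t)$. Each $D_t^\circ$ is independent of the batches. By Lemmata 1 and 2, outside an event of probability $2Th^{-5}$,
$$\|Z_t^\circ-M\|_\bullet\le\lambda_t\qquad\text{for }0\le t\le t^*. \tag{7}$$

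We couple the actual sequence with the ideal one. Given the batches and all earlier steps, draw $(D_t,D_t^\circ)$ from a maximal coupling of $\mathrm{Dither}(Z_{t-1},h^7\lambda_t)$ and $\mathrm{Dither}(M,h^7\lambda_t)$. Each sequence then has its correct joint law with the batches.

Suppose that $Z_{t-1}=Z_{t-1}^\circ$ and that this matrix is within $\lambda_{t-1}=2\lambda_t$ of $M$. By Lemma 1, $D_t\ne D_t^\circ$ with conditional probability at most $h^{-5}$. Descend is a deterministic function of its input and the batches, so $D_t=D_t^\circ$ implies $Z_t=Z_t^\circ$. Hence (7) holds for the actual sequence with probability at least $1-3Th^{-5}$.

On this event, $\|Z_t-Z_{t-1}\|_\bullet\le3\lambda_t$ for $1\le t\le t^*$, so these steps are accepted. Later accepted steps move $Z$ by at most $3\sum_{t>t^*}\lambda_t\le3\lambda_{t^*}$ in total. Therefore $\|Z-M\|_\bullet\le4\lambda_{t^*}$. $\square$

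### 4.2 Accuracy of Alternating Minimization

**Theorem 5 (One sweep controls every entry).** *There is an absolute constant $\Gamma\ge1$ such that the following holds for all sufficiently large $C_1$. Let $S$ be $1/(288d)$-sparse, let $Z$ be fixed, and let $\lambda\ge\max\{\|Z-M\|_2,\Delta\}$. Put*
$$\rho_i=\max\{a\lambda,\|N^{(i)}\|_2\},\qquad\rho_j'=\max\{b\lambda,\|N_j\|_2\}.$$
*With probability at least $1-2h^{-9}$, the error $E=\mathrm{Sweep}(Z)-M$ satisfies, for all $i,j$,*
$$\|E\|_2\le\Gamma\lambda,\quad\|E^{(i)}\|_2\le\Gamma\rho_i,\quad\|E_j\|_2\le\Gamma\rho_j',\quad|E_{ij}|\le\Gamma\max\{b\rho_i,a\rho_j'\}.$$

**Proof of the Main Result, Theorem 1.** The last two batches are independent of $Z$. On the event of Theorem 4, apply Theorem 5 with $\lambda$ a constant multiple of $\Delta+\epsilon$. This gives the spectral bound and (5). The failure probability is at most $3Th^{-5}+2h^{-9}\le n^{-3}$.

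The first two terms of (5) are at most $\sqrt d\,N_{\max}$ each, and the third is at most $dN_{\max}+\epsilon$. Moreover $\widehat M$ has rank at most $k$, so $\|\widehat M-M\|_F\le\sqrt{2k}\,\|\widehat M-M\|_2$. This proves (6). $\square$

**Proof of Corollary 1.** Let $\lambda$ be a sufficiently large constant multiple of $\sqrt{mn}\,N_{\max}+\epsilon$. On the same event, $\|Z-M\|_F\le\lambda$ and $\|M-\widehat M\|_{\max}\le ab\lambda$. The map $\psi_{ab\lambda}$ is the Frobenius projection on a cube containing $M-\widehat M$, so
$$\|D-\psi_{ab\lambda}(D)\|_F\le\|D-(M-\widehat M)\|_F\le\lambda.$$
Thus $\tau\le\lambda$. The claims follow from $\|\check M-Z\|_F\le\tau$ and $\|\check M-\widehat M\|_{\max}\le ab\tau$. $\square$

### 4.3 Proof of Theorem 5

The first lemma shows that clipping gives an incoherent basis whatever the singular values are. The second analyzes one regression. They are proved in Appendices B.4 and B.5.

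**Lemma 3.** *Clip can be computed with $O(k\log(2/\beta))$ rounds of alternating projections. If all $K_i\subseteq\mathcal E(A_0,\beta)$, its output satisfies*
$$\|U\|_{2,\infty}\le3\beta,\qquad\|(I-\Pi_U)A\|_2\le\tau,\qquad\|(I-\Pi_U)A\|_{2,\infty}\le3\beta\tau.$$

**Lemma 4.** *Let $V$ be a fixed matrix with at most $k$ orthonormal columns and $\|V\|_{2,\infty}\le\beta$. Let $y=Vx^*+e+s$ be fixed, where $s$ has at most $1/(32\beta^2)$ nonzero entries. Let $\Lambda$ contain each index independently with probability $q\ge C'\beta^2\log h$, for a large absolute constant $C'$. With probability at least $1-h^{-10}$, every minimizer $\hat x$ of $\|(y-Vx)_\Lambda\|_{(\beta/\sqrt q)}$ satisfies $\|\hat x-x^*\|_2\le23\|e\|_2$.*

We now follow the steps of Algorithm 1.

**The first basis.** Put $B^*=M^\top U_0$, so that $\|B^*-B_0\|_2\le\lambda$. By (1), each row of $B^*$ equals $B^{*\top}w$ for some $w$ with $\|w\|_2\le b$. It is therefore within $b\lambda$ of the point $B_0^\top w\in\mathcal E(B_0,b)$. Hence $(B^*,\lambda)$ is feasible in Step 2, and the value found there satisfies $\tau\le4\lambda$.

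Since $\sigma_{k+1}(Z)\le\lambda$, we have $\|(I-\Pi_{U_0})M\|_2\le2\lambda$. Lemma 3 gives $\|(I-\Pi_V)B^*\|_2\le\|B^*-B_1\|_2+\tau\le9\lambda$. Consequently,
$$\|V\|_{2,\infty}\le3b,\qquad\|M(I-\Pi_V)\|_2\le11\lambda. \tag{8}$$

**The row regressions.** Let $x_i^*=V^\top M^{(i)}$. Then
$$\widetilde M^{(i)}=Vx_i^*+\big[(I-\Pi_V)M^{(i)}+N^{(i)}\big]+S^{(i)}.$$
By (1) and (8), the bracket has norm at most $12\rho_i$. The vector $S^{(i)}$ has at most $n/(288d)=1/(32(3b)^2)$ nonzero entries. Lemma 4 therefore gives $\|x_i-x_i^*\|_2\lesssim\rho_i$ for all $i$, except with probability $mh^{-10}$.

By (1) applied to $MV$, the point $x_i^*$ is within $a\lambda$ of $\mathcal E(ZV,a)$. Projection on a convex set is nonexpansive, so
$$\|\bar x_i-x_i^*\|_2\le\|x_i-x_i^*\|_2+a\lambda\lesssim\rho_i.$$

Call row $i$ *heavy* if $\|N^{(i)}\|_2>a\lambda$. Let $A^\sharp$ have row $\bar x_i$ if $i$ is heavy and row $x_i^*$ otherwise. Then
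$$\|A^\sharp-MV\|_F^2\lesssim\sum_{i\text{ heavy}}\|N^{(i)}\|_2^2\le\lambda^2.$$
The last inequality holds in Case A because $\|N\|_F\le\lambda$, and in Case B because no row is heavy.

Thus $\|A^\sharp-ZV\|_2\lesssim\lambda$, and row $i$ of $A^\sharp$ is within $O(a\lambda)$ of $\bar x_i$ for every $i$. So the value found in Step 4 satisfies $\tau\lesssim\lambda$. Feasibility of $(A,\tau)$ now gives
$$\|A-MV\|_2\lesssim\lambda,\qquad\|(A-MV)^{(i)}\|_2\lesssim\rho_i. \tag{9}$$

**The second basis.** Put $F=M-AV^\top=M(I-\Pi_V)+(MV-A)V^\top$. By (1), (8) and (9), $\|F\|_2\lesssim\lambda$ and $\|F^{(i)}\|_2\lesssim\rho_i$. The part of $M$ missed by $U$ is
$$R=(I-\Pi_U)M=(I-\Pi_U)AV^\top+F-\Pi_UF.$$
Lemma 3 bounds the first term and shows that the rows of $\Pi_UF$ have norm at most $3a\|F\|_2$. We obtain
$$\|U\|_{2,\infty}\le3a,\qquad\|R\|_2\lesssim\lambda,\qquad\|R^{(i)}\|_2\lesssim\rho_i. \tag{10}$$

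**The column regressions.** The basis $U$ is independent of $\Lambda_2$. The first two bounds in (10) are the transposed form of (8), with a different absolute constant. The argument that led from (8) to (9) therefore applies to Steps 5 and 6. Except with probability $nh^{-10}$, the matrix $G=B-M^\top U$ satisfies
$$\|G\|_2\lesssim\lambda,\qquad\|G^{(j)}\|_2\lesssim\rho_j'.$$

**The error.** We have $E=UG^\top-R$, so $\|E\|_2\lesssim\lambda$. The rows of $R$ lie in the span of $V^*$. Hence (1) gives $\|R_j\|_2\le b\|R\|_2$ and $|R_{ij}|\le b\|R^{(i)}\|_2$. It follows that
$$\begin{aligned}
\|E^{(i)}\|_2&\le3a\|G\|_2+\|R^{(i)}\|_2\lesssim\rho_i,\\
\|E_j\|_2&\le\|G^{(j)}\|_2+b\|R\|_2\lesssim\rho_j',\\
|E_{ij}|&\le3a\|G^{(j)}\|_2+b\|R^{(i)}\|_2\lesssim a\rho_j'+b\rho_i.
\end{aligned}$$
None of the implied constants depends on $C_1$ or $c$. $\square$

## 5 Conclusion

For $\mu^2\ge2$ and $p\le1/2$ satisfying (4), the best possible entrywise error under fixed bounded noise has order $\mu^2kN_{\max}$. Robust alternating minimization attains it from the same order of observations that exact completion requires, with no assumption on the singular values or on the size of the noise.

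The constants are large and have not been optimized. The optimal sample size relies on a semidefinite initialization, while the version built from sweeps loses a logarithm. Our proofs also use the independence of the noise and the observed set. Whether unmodified ALS has comparable entrywise accuracy is not addressed here.

## References

1. Belloni, A., Chernozhukov, V., Wang, L.: Square-root lasso: pivotal recovery of sparse signals via conic programming. Biometrika (2011)
2. Cai, J.-F., Lu, X., You, J.: Near-optimal nonconvex matrix completion. arXiv:2609.17048 (2026)
3. Candès, E.J., Plan, Y.: Matrix completion with noise. Proceedings of the IEEE (2010)
4. Candès, E.J., Tao, T.: The power of convex relaxation: near-optimal matrix completion. IEEE Transactions on Information Theory (2010)
5. Chen, Y.: Incoherence-optimal matrix completion. IEEE Transactions on Information Theory (2015)
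6. Chen, Y., Chi, Y., Fan, J., Ma, C., Yan, Y.: Noisy matrix completion: understanding statistical guarantees for convex relaxation via nonconvex optimization. SIAM Journal on Optimization (2020)
7. Cherapanamjeri, Y., Gupta, K., Jain, P.: Nearly-optimal robust matrix completion. In: ICML (2017)
8. Clarkson, K.L., Woodruff, D.P.: Numerical linear algebra in the streaming model. In: STOC (2009)
9. Gunasekar, S., Acharya, A., Gaur, N., Ghosh, J.: Noisy matrix completion using alternating minimization. In: ECML PKDD (2013)
10. Hardt, M.: Understanding alternating minimization for matrix completion. In: FOCS (2014)
11. Hardt, M., Wootters, M.: Fast matrix completion without the condition number. In: COLT (2014)
12. Hariri, E.: Optimal matrix completion. arXiv:2611.40571 (2026)
13. Hariri, E.: Optimal sampling and nonconvex recovery for matrix completion. arXiv:2612.47139 (2026)
14. Huber, P.J.: Robust Statistics. Wiley (1981)
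15. Jain, P., Netrapalli, P., Sanghavi, S.: Low-rank matrix completion using alternating minimization. In: STOC (2013)
16. Kelner, J.A., Li, J., Liu, A., Sidford, A., Tian, K.: Matrix completion in almost-verification time. In: FOCS (2023)
17. Kelner, J.A., Li, J., Liu, A., Sidford, A., Tian, K.: Semi-random matrix completion via flow-based adaptive reweighting. In: NeurIPS (2024)
18. Keshavan, R.H., Montanari, A., Oh, S.: Matrix completion from noisy entries. JMLR (2010)
19. Lepski, O.V.: On a problem of adaptive estimation in Gaussian white noise. Theory of Probability and Its Applications (1991)
20. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
21. Nesterov, Y.: Semidefinite relaxation and nonconvex quadratic optimization. Optimization Methods and Software (1998)
22. Netrapalli, P., Niranjan, U.N., Sanghavi, S., Anandkumar, A., Jain, P.: Non-convex robust PCA. In: NIPS (2014)
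23. Saks, M., Zhou, S.: $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. Journal of Computer and System Sciences (1999)
24. Tran, B., Vu, V.: Fast exact recovery of noisy matrix from few entries: the infinity norm approach. arXiv:2501.19224 (2025)
25. Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics (2012)
26. Wang, T., Wei, K.: Leave-one-out analysis for nonconvex robust matrix completion with general thresholding functions. arXiv:2407.19446 (2024)
27. Yan, H., Cao, Y., Tong, Y., Zhang, Q., Lu, C., Hu, X., Zhou, B.: Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894 (2026)

## Appendix A

- **Matrix Bernstein inequality [25].** Let $X_l$ be independent centered $n_1\times n_2$ matrices with $\|X_l\|_2\le R$. Let $v$ bound both $\|\sum\mathbb EX_lX_l^\top\|_2$ and $\|\sum\mathbb EX_l^\top X_l\|_2$. Then
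$$\Pr\Big[\big\|\textstyle\sum X_l\big\|_2\ge t\Big]\le(n_1+n_2)\exp\Big(\dfrac{-t^2/2}{v+Rt/3}\Big).$$
- **Schur test.** The quantity $\|A\|_2^2$ is at most the product of the largest row $\ell_1$ norm and the largest column $\ell_1$ norm of $A$.
- **The $\pi/2$ inequality [21].** If $H\succeq0$, $P\succeq0$ and $P_{ii}\le1$ for all $i$, then $\operatorname{tr}(PH)\le\frac\pi2\max_{x\in\{\pm1\}^m}x^\top Hx$.
- **Gaussian inverse.** A $k\times k$ standard Gaussian matrix $G$ satisfies $\Pr[\|G^{-1}\|_2>t]\le k^{3/2}/t$. Indeed, the norm of each row of $G^{-1}$ is distributed as $1/|g|$ with $g$ standard normal, and $\Pr[|g|<\sqrt k/t]\le\sqrt k/t$.
- **Batches (cf. [11]).** For rates $q^{(s)}$ with sum at most $p$, put $p'=1-\prod_s(1-q^{(s)})\le p$. Keep each element of $\Omega$ with probability $p'/p$. Give each kept element a membership vector drawn from $\bigotimes_s\mathrm{Bernoulli}(q^{(s)})$, conditioned to be nonzero. The resulting batches are independent and have the required rates.

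## Appendix B

### B.1 Proof of Lemma 1

Let $\sigma=h^7\lambda$. The output of Dither is a function of $\Psi$ and the pair $(Z\Phi+\sigma G_1,\Psi Z+\sigma G_2)$. Given $\Phi$ and $\Psi$, this pair is Gaussian with covariance $\sigma^2I$. Replacing $Z$ by $M$ shifts its mean by a vector $v$ with
$$\mathbb E\|v\|_2^2=2k\|Z-M\|_F^2\le8km\lambda^2.$$
By Pinsker's inequality, the total variation distance is at most $\mathbb E\|v\|_2/(2\sigma)\le\sqrt{2km}\,h^{-7}\le h^{-5}$.

Now take $Z=M$. Both $V^{*\top}\Phi$ and $\Psi H$ are standard Gaussian $k\times k$ matrices. By Appendix A and Markov's inequality, except with probability $2h^{-5.5}+3h^{-6}\le h^{-5}$, their inverses have norm at most $h^7$ and $\|G_1\|_F,\|G_2\|_F,\|\Psi\|_F\le h^4$.

Put $R=(I-\Pi_H)M$. Then $RV^*(V^{*\top}\Phi)=R\Phi=-\sigma(I-\Pi_H)G_1$, so $\|R\|_F=\|RV^*\|_F\le\sigma h^{11}$. Finally,
$$\mathrm{Dither}(M,\sigma)-M=-R+H(\Psi H)^{-1}(\Psi R+\sigma G_2).$$
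This has Frobenius norm at most $3\sigma h^{22}\le h^{30}\lambda\le2^L\lambda$. $\square$

### B.2 Proof of Lemma 2 in Case A

The next inequality has no logarithmic factor, which is why batches of rate $q_0$ suffice.

**Lemma 5.** *If $W\in\mathbb R^{m\times n}$ has independent centered entries with finite variances, then $\mathbb E\|W\|_\circ^2\lesssim a^2\,\mathbb E\|W\|_F^2$.*

*Proof.* By symmetrization, at the cost of a factor $4$, we may assume that the magnitudes $|W_{ij}|$ are fixed and the signs are independent and uniform. Put $r_i=\|W^{(i)}\|_2^2$ and $c_j=\|W_j\|_2^2$. Let $W'$ keep the entries with $r_i\ge c_j$, and let $W''=W-W'$. The $\pi/2$ inequality gives
$$\max_{P\in\mathcal P}\|P^{1/2}W'\|_F^2\le\frac\pi2a^2\max_{x\in\{\pm1\}^m}\sum_j\langle x,W'_j\rangle^2.$$

For $s\in\mathbb Z$, let $J_s=\{j:2^s\le c_j<2^{s+1}\}$ and $I_s=\{i:r_i\ge2^s\}$. The columns $W_j'$ with $j\in J_s$ are supported on $I_s$.

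For fixed $x$, the variables $\langle x,W'_j\rangle$, $j\in J_s$, are independent Rademacher sums of variance at most $2^{s+1}$. Each therefore satisfies $\mathbb E\exp(\langle x,W_j'\rangle^2/2^{s+3})\le\sqrt2$. Summing over the $2^{|I_s|}$ relevant sign patterns and applying Jensen's inequality gives
$$\mathbb E\max_x\sum_{j\in J_s}\langle x,W_j'\rangle^2\le2^{s+3}\log\big(2^{|I_s|}\,2^{|J_s|/2}\big)\le2^{s+3}(|I_s|+|J_s|).$$

We have $\sum_s2^s|I_s|\le2\sum_ir_i$ and $\sum_s2^s|J_s|\le\sum_jc_j$. So these bounds sum to at most $24\|W\|_F^2$. The transposed argument handles $W''$, with $b\le a$ in place of $a$. $\square$

**Lemma 6.** *There is an absolute constant $C_2$ such that a round (2) satisfies*
$$\mathbb E\big[\|X_{s+1}-M\|_F^2\,\big|\,X_0,\dots,X_s\big]\le\tfrac1{144}\|X_s-M\|_F^2+C_2\|N\|_F^2.$$

*Proof.* Condition on the past. Write
$$e=\|X_s-M\|_F,\qquad w=\|Y-M\|_{P,Q},\qquad\omega=2^{-8},\qquad\xi=\omega e+\omega^{-3}w,$$
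and put $\bar P=I-P$ and $\bar Q=I-Q$. We first prove the deterministic bound $\|X_{s+1}-M\|_F\le9\xi$.

Since $P^*\in\mathcal P$, we have $\|\bar PX_s\|_F\le\|(I-P^*)X_s\|_F\le e$. Hence $\|\bar PM\|_F\le2e$. Likewise $\|M\bar Q\|_F\le2e$.

Put $D=X_{s+1}-M$, $R=\bar PM\bar Q$ and $A=\bar PD\bar Q$. Comparing the objective in (2) at $X_{s+1}$ and at $M$ gives
$$\|R+A\|_F^2+\omega^{-6}\|X_{s+1}-Y\|_{P,Q}^2\le\|R\|_F^2+\omega^{-6}w^2.$$
As $\|R\|_F\le2e$, this implies
$$\|D\|_{P,Q}\le2w+2\omega^3e\le2\omega^2\xi,\qquad\|A\|_F^2\le\xi^2+2|\langle R,A\rangle|. \tag{11}$$

Use the right singular vectors of $\bar PU^*$ to split $P^*=P_1+P_2$ into orthogonal projections. Here $P_1$ corresponds to the singular values at most $\omega$, and $P_2$ to the others. Then $\|\bar PP_1\|_2\le\omega$, so $\|\bar PP_1M\bar Q\|_F\le2\omega e$. The column spaces of $\bar PP_1$ and $\bar PP_2$ are orthogonal, so
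$$\omega\|P_2M\|_F\le\|\bar PP_2M\|_F\le\|\bar PM\|_F\le2e.$$
Since $P_2M=P^*P_2MQ^*$, we may write
$$\langle R,A\rangle=\langle\bar PP_1M\bar Q,A\rangle+\langle P_2M,\;P^*\bar P^2D\bar Q^2Q^*\rangle.$$

The definition of $\|\cdot\|_\circ$ gives $\|P^*DQ^*\|_F\le\|D\|_\circ$. Together with the identity
$$\bar P^2D\bar Q^2=D-(2I-P)PD-\bar P^2DQ(2I-Q),$$
this yields $\|P^*\bar P^2D\bar Q^2Q^*\|_F\le2\|D\|_{P,Q}\le4\omega^2\xi$. Hence
$$|\langle R,A\rangle|\le2\omega e\|A\|_F+8\omega e\xi\le2\xi\|A\|_F+8\xi^2.$$
By (11), $\|A\|_F^2\le17\xi^2+4\xi\|A\|_F$, so $\|A\|_F\le7\xi$. Since $D=A+PD+\bar PDQ$, we get $\|D\|_F\le9\xi$.

It remains to bound $w$. We have $Y-M=N+W$, where $W$ has independent centered entries and $\mathbb E\|W\|_F^2\le(e+\|N\|_F)^2/q_0$. Because $(P^2)_{ii}\le P_{ii}\le a^2$,
$$\mathbb E\|PW\|_F^2=\sum_{i,j}(P^2)_{ii}\,\mathbb EW_{ij}^2\le a^2\,\mathbb E\|W\|_F^2.$$
The same bound holds for $WQ$. Using Lemma 5 and $\|N\|_{P,Q}\le3\|N\|_F$, we obtain
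$$\mathbb Ew^2\lesssim\|N\|_F^2+(e+\|N\|_F)^2/C_1.$$
Finally, $\mathbb E\|D\|_F^2\le162\omega^2e^2+162\omega^{-6}\mathbb Ew^2$, and $162\omega^2<1/288$. Taking $C_1$ large proves the lemma. $\square$

*Proof of Lemma 2 in Case A.* Take $C_0\ge36\sqrt{C_2}$ and define
$$\phi_s=1+(36/\lambda)^2\|X_s-M\|_F^2.$$
By Lemma 6, the conditional mean of $\phi_{s+1}$ is at most $2+\phi_s/144\le3\phi_s$.

Call $s$ *bad* if $\|X_s-M\|_F>\lambda/3$. In that case $\phi_s>144$, and the conditional mean is at most $3\phi_s/144$. Let $n_s$ count the bad indices below $s$. Then $\phi_s3^{-s}144^{n_s}$ is a supermartingale. Since $\phi_s\ge1$ and $\phi_0\le1297\cdot4^L$, Markov's inequality gives
$$\Pr[n_{2L}\ge L]\le\phi_0\,9^L\,144^{-L}\le1297\cdot4^{-L}\le h^{-5}.$$

Outside this event, more than $L$ of the $2L$ iterates are within $\lambda/3$ of $M$. Each of them meets the selection rule. Any iterate meeting the rule is within $2\lambda/3$ of one of them, and hence within $\lambda$ of $M$. $\square$

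### B.3 Proof of Lemma 2 in Case B

Take $C_0\ge8$ and $c=\min\{1/288,1/(32\Gamma)\}$, and put $\alpha=c/d$. Consider round $s$ of (3), with $\lambda'=2^s\lambda$, and condition on the earlier rounds. We show that $\|Z-M\|_2\le\lambda'$ implies that the new error is at most $\lambda'/2$, except with probability $3h^{-9}$. Induction then proves the lemma, because $3Lh^{-9}\le h^{-5}$.

Let $E=M-X$. Since $\|N\|_\star\le\lambda'/8$, Theorem 5 gives
$$\|E\|_{2,\infty}\le\Gamma a\lambda',\qquad\|E^\top\|_{2,\infty}\le\Gamma b\lambda',\qquad\|E\|_{\max}\le\Gamma ab\lambda'=\theta/2.$$
Write the truncated residual as $R=\psi_\theta(E+N+S)=E+N+D'+D''$, where
$$D'=\psi_\theta(E+N)-(E+N),\qquad D''=R-\psi_\theta(E+N).$$

Entrywise, $|D'_{ij}|\le(|N_{ij}|-\theta/2)_+\le N_{ij}^2/(2\theta)$. The matrix $D''$ is $\alpha$-sparse with entries at most $2\theta$ in absolute value. The Schur test gives
$$\|D'\|_2\le\frac{ab\|N\|_\star^2}{2\theta}\le\frac{\lambda'}8,\qquad\|D''\|_2\le2\theta\alpha\sqrt{mn}=4\Gamma c\lambda'\le\frac{\lambda'}8.$$

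Next, $\|R\|_{2,\infty}\le\|E+N\|_{2,\infty}+\theta\sqrt{\alpha n}\le3\Gamma a\lambda'$. Similarly $\|R^\top\|_{2,\infty}\le3\Gamma b\lambda'$.

The batch $\Lambda$ is independent of $R$. Thus $q_1^{-1}R^\Lambda-R$ is a sum of independent centered matrices of norm at most $2\Gamma a^2\lambda'/q_1$, with variance parameter at most $9\Gamma^2a^2\lambda'^2/q_1$. For large $C_1$, Bernstein's inequality bounds its norm by $\lambda'/8$, except with probability $h^{-9}$.

The new error is
$$X+q_1^{-1}R^\Lambda-M=N+D'+D''+(q_1^{-1}R^\Lambda-R),$$
and each of the four terms has spectral norm at most $\lambda'/8$. $\square$

### B.4 Proof of Lemma 3

**Computation.** Let $\tau_0$ be the least feasible value and put $\delta=\max_i\operatorname{dist}(A_0^{(i)},K_i)$. Then $\delta/2\le\tau_0\le\delta/\beta$. If $\delta=0$, use $(A_0,0)$.

Otherwise try $t=\delta/2,\delta,2\delta,\dots$ in turn. For each $t$, start at $A_0$ and perform at most $k$ rounds of Frobenius projections, first on $\mathcal R$ and then on $\mathcal S$, where
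$$\mathcal R=\{A:\operatorname{dist}(A^{(i)},K_i)\le\beta t\ \forall i\},\qquad\mathcal S=\{A:\|A-A_0\|_2\le t\}.$$
Stop as soon as a projection on $\mathcal R$ moves the point by at most $t$. The resulting pair $(A,2t)$ is feasible.

If $t\ge\tau_0$, there is a point of $\mathcal R\cap\mathcal S$, and its squared Frobenius distance from $A_0$ is at most $kt^2$. Each round that does not stop reduces the squared distance to this point by more than $t^2$. So the procedure stops at some $t\le2\tau_0$, and the returned value is at most $4\tau_0$.

**Bounds.** If $K_i\subseteq\mathcal E(A_0,\beta)$, feasibility gives, for every $z$,
$$|\langle A^{(i)},z\rangle|\le\beta\|A_0z\|_2+\beta\tau\|z\|_2\le\beta\big(\|Az\|_2+2\tau\|z\|_2\big). \tag{12}$$
Every unit vector in the span of $U$ equals $Az$ for some $z$ with $\tau\|z\|_2\le1$. By (12), its entries are at most $3\beta$ in absolute value. This proves $\|U\|_{2,\infty}\le3\beta$.

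Also $(I-\Pi_U)A=A\Pi$, where $\Pi$ projects on the right singular vectors with singular value at most $\tau$. Hence $\|A\Pi\|_2\le\tau$. Applying (12) to $z=\Pi u$, for unit vectors $u$, gives $\|A\Pi\|_{2,\infty}\le3\beta\tau$. $\square$

### B.5 Proof of Lemma 4

Put $\rho=\|e\|_2$ and $\gamma=\beta/\sqrt q$. Let $J$ consist of the support of $s$ and the indices with $e_j^2>32\beta^2\rho^2$. Then $|J|\le1/(16\beta^2)$, so
$$\tfrac{15}{16}I\preceq\sum_{j\notin J}V^{(j)}V^{(j)\top}\preceq I.$$
Let $\mathcal B=\Lambda\cap J$ and $\mathcal G=\Lambda\setminus J$. Subscripts by these sets denote restriction to the corresponding rows. With probability at least $1-h^{-10}$,
$$\gamma^2|\mathcal B|\le\tfrac18,\qquad\|e_{\mathcal G}\|_2^2\le2q\rho^2,\qquad\tfrac q2I\preceq V_{\mathcal G}^\top V_{\mathcal G}\preceq2qI.$$
These follow from Bernstein's inequality with $(R,v,t)$ equal to
$$\Big(1,\frac q{16\beta^2},\frac q{16\beta^2}\Big),\qquad\big(32\beta^2\rho^2,\,32q\beta^2\rho^4,\,q\rho^2\big),\qquad\big(\beta^2,\,q\beta^2,\,q/4\big),$$
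respectively. The second bound is trivial if $\rho=0$.

Let $r=(e+s)_\Lambda$ and suppose that $z=\hat x-x^*\ne0$. Define $w\in\mathbb R^\Lambda$ by
$$w_{\mathcal B}=\gamma\,\operatorname{sign}(r_{\mathcal B}),\qquad w_{\mathcal G}=-\frac{V_{\mathcal G}z}{2\sqrt q\,\|z\|_2}.$$
Then $\|w\|_\infty\le\gamma$ and $\|w\|_2^2\le\frac18+\frac12<1$. By Definition 2, $\langle w,u\rangle\le\|u\|_{(\gamma)}$ for every $u$. Therefore
$$\|r-V_\Lambda z\|_{(\gamma)}\ge\gamma\|r_{\mathcal B}\|_1-\gamma\beta|\mathcal B|\,\|z\|_2-\|e_{\mathcal G}\|_2+\frac{\sqrt q}4\|z\|_2.$$
On the other hand, optimality of $\hat x$ gives
$$\|r-V_\Lambda z\|_{(\gamma)}\le\|r\|_{(\gamma)}\le\gamma\|r_{\mathcal B}\|_1+\|e_{\mathcal G}\|_2.$$
Since $\gamma\beta|\mathcal B|\le\sqrt q/8$, we conclude that $\frac{\sqrt q}8\|z\|_2\le2\sqrt{2q}\,\rho$. Hence $\|z\|_2\le23\rho$. $\square$

### B.6 Proof of Theorem 2

Let $u_1,\dots,u_k\in\mathbb R^{m-1}$ and $v_1,\dots,v_k\in\mathbb R^{n-1}$ be the first $k$ vectors of the orthonormal discrete cosine bases. The vectors $u_1$ and $v_1$ are constant. Since $m\ge d\ge2k$,
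$$\sum_{l=1}^ku_l(i)^2\le\frac{2k-1}{m-1}\le\frac{2k}m\le a^2\qquad\text{for every }i.$$
Likewise $\sum_lv_l(j)^2\le b^2$ for every $j$. For $0\le f,g\le\sigma\le s\le2\sigma$, define
$$M(f,g,s)=s\binom{af/s}{u_1}\binom{bg/s}{v_1}^{\!\top}+\sigma\sum_{l=2}^k\binom0{u_l}\binom0{v_l}^{\!\top}.$$
The left vectors are mutually orthogonal and have norm at least one, and the same holds on the right. So this matrix has rank $k$, is $\mu$-incoherent, and has all its nonzero singular values in $[\sigma,4\sigma]$. Its first summand is
$$\begin{pmatrix}abfg/s&af\,v_1^\top\\ bg\,u_1&s\,u_1v_1^\top\end{pmatrix}.$$

Take $M=M(\sigma,\sigma,\sigma)$ and $0<\eta\le\sigma$. For an alternative $M'$, let $N$ be $(M'-M)/2$ with its $(1,1)$ entry set to zero. The instances $(M,N)$ and $(M',-N)$ produce the same data whenever $(1,1)\notin\Omega$. Hence, on one of the two instances, the estimator errs at $(1,1)$ by at least $\delta=|M_{11}-M_{11}'|/2$ with probability at least $(1-p)/2$.

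The three statements use the following alternatives.

1. Take $M'=M(\sigma,\sigma,\sigma+\eta)$. Then $N$ vanishes on the first row and column, $\|N\|_F=\eta/2$, and $\delta\ge ab\eta/4=ab\|N\|_F/2$. The other entries of $N$ are all equal, so $\|N\|_F=\sqrt{(m-1)(n-1)}\,N_{\max}\ge\sqrt{mn}\,N_{\max}/2$.
2. Take $M'=M(\sigma-\eta,\sigma,\sigma)$. Then $N$ is supported on the first row, $\|N^{(1)}\|_2=a\eta/2$, and $\delta=ab\eta/2=b\|N^{(1)}\|_2$.
3. Take $M'=M(\sigma,\sigma-\eta,\sigma)$. Symmetrically, $N$ is supported on the first column and $\delta=a\|N_1\|_2$.

In each case choose $\eta$ so that $N_{\max}=\nu$. The parameter $\sigma\ge\eta$ can then be arbitrarily large. $\square$
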